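# A short proof of the linear-time bound for the trust region subproblem based on backward error

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xia showed that the two-sided trust region subproblem with an $n\times n$ matrix $A$ having at most $N\ge n$ nonzero entries can be solved to accuracy $\epsilon\le\|A\|$, with probability at least $1-\delta$, in $O(N\sqrt{\|A\|/\epsilon}\,\log(n/\delta))$ operations of exact arithmetic. We give a short, self-contained proof. It uses one three-term recurrence, whose output solves a nearby positive definite system exactly, and a search for the Lagrange multiplier. It needs no eigenvector oracle, convex reformulation or accelerated gradient method.

**Keywords** Trust region subproblem · Backward error · Fejér kernel · Linear time complexity

## 1 Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $b\in\mathbb R^n$ and $\alpha\in[0,1]$, the two-sided trust region subproblem [8] is

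$$
\text{(TTRS)}\qquad \min\ f(x)=\tfrac12x^TAx+b^Tx\qquad\text{s.t.}\quad \alpha\le x^Tx\le 1 .
$$

The choice $\alpha=0$ gives the classical problem (TRS). Let $N\ge n$ bound the number of nonzero entries of $A$. Hazan and Koren [3] first approximated (TRS) in time linear in $N$. For accuracy $\epsilon\le\|A\|$ and failure probability $\delta\le\frac12$, Wang and Xia [10, Theorem 4] solved (TTRS) in time

$$
O\!\left(N\sqrt{\|A\|/\epsilon}\,\log(n/\delta)\right). \tag{1}
$$

Ho-Nguyen and Kılınç-Karzan [4] obtained the same bound for (TRS). Carmon and Duchi [1] gave a concise analysis of Krylov subspace solutions of (TRS), with a matching number of matrix–vector products.

The proofs in [1,4,10] share one plan. They shift $A$ by its smallest eigenvalue, solve the resulting convex problem approximately, and correct the norm along an approximate eigenvector. Each therefore rests on two separate convergence theorems: that of Kuczyński and Woźniakowski [5] for the Lanczos method, and that of Nesterov [7,9] for accelerated gradient descent.

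Here we prove (1) for (TTRS) without this plan and without either theorem. For a trial multiplier $\mu$, a linear recurrence produces the exact solution of a positive definite system. The matrix of this system is close to $A+\mu I$ unless $A+\mu I$ has a significantly negative eigenvalue. In that case, once $b$ has been randomly perturbed, the solution is too long to be feasible. A single norm test therefore locates the multiplier, and the same vectors supply the answer. The hard case needs no separate treatment, and no bound on $\|A\|$ is needed as input.

Several ingredients are borrowed.

- Searching for the multiplier by a norm test is classical [6], and Lemma 1 is a perturbed form of the standard sufficient optimality condition [6,8].
- Random perturbation of $b$ is taken from [1]. Detecting an eigenvalue through the growth of a Chebyshev polynomial is the mechanism of [5].
- Dereziński, Nakatsukasa and Rebrova [2] proved that $k$ Krylov steps give backward error $O(1/k^2)$ on any positive semidefinite system. The case $t>0$ of Lemma 2 is an estimate of their kind, proved here with the classical Fejér kernel.
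- Tightening a tolerance geometrically is a standard way to save a logarithm.

Our contribution is to extend such a backward error estimate to indefinite shifts and to show that it carries the whole proof.

Section 2 contains the two backward error lemmas. Section 3 gives the algorithm and proves the bound. Section 4 concludes.

## 2 Backward error

We first show that an exact solution of a nearby linear system is nearly optimal if it has the right length. We then construct such solutions.

Write $v(\mathrm{TTRS})$ for the optimal value and $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $A$. The subscript $i$ on a vector denotes its coordinate in a corresponding orthonormal eigenbasis, which is used only in the analysis. The length appropriate to a multiplier $\mu$ is given by the nondecreasing function

$$
r(\mu)=\begin{cases}\sqrt\alpha,&\mu<0,\\ 1,&\mu\ge0.\end{cases}
$$

**Lemma 1** *Let $c\in\mathbb R^n$ and let $D\succ0$ satisfy $A+\mu^-I\preceq D\preceq A+\mu^+I$. If $x=-D^{-1}c$ satisfies $r(\mu^-)\le\|x\|\le r(\mu^+)$, then $x$ is feasible and*

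$$
f(x)\le v(\mathrm{TTRS})+\tfrac12(\mu^+-\mu^-)+2\|c-b\|.
$$

*Proof* Feasibility is clear. Let $y$ be any feasible point. Since $x$ minimizes $\frac12z^TDz+c^Tz$ over $z\in\mathbb R^n$,

$$
f(x)-f(y)\le\tfrac12\left(\mu^+\|y\|^2-\mu^-\|x\|^2\right)+2\|c-b\|.
$$

Let $\mu$ be the point of $[\mu^-,\mu^+]$ nearest to $0$. If $\mu>0$ then $\|x\|=1$, and if $\mu<0$ then $\|x\|^2=\alpha$. Thus $\mu\|y\|^2\le\mu\|x\|^2$ in all cases, and

$$
\mu^+\|y\|^2-\mu^-\|x\|^2\le(\mu^+-\mu)\|y\|^2+(\mu-\mu^-)\|x\|^2\le\mu^+-\mu^-. \qquad\square
$$

Now fix $c\in\mathbb R^n$ and $\rho,\gamma>0$. For a multiplier $\mu\ge-3\rho$ and a tolerance $w\in[2\gamma,\rho]$, put

$$
B=A+\mu I,\qquad L=\mu+4\rho,\qquad h=\left\lceil4\sqrt{\rho/w}\,\ln(2w/\gamma)\right\rceil,\qquad k=2h .
$$

Starting from $u_0=u_1=0$, define

$$
z_j=Bu_j+j^2c,\qquad u_{j+1}=2u_j-u_{j-1}-\frac4Lz_j,\qquad x(\mu,w)=\frac{u_k-z_k/L}{k^2}. \tag{2}
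$$

Computing $x(\mu,w)$ takes $O(Nh)$ operations.

**Lemma 2** *If $\rho\ge\|A\|$, then $x(\mu,w)_i=-c_i/d_i$ for numbers $d_i>0$ satisfying*

$$
\lambda_i+\mu\ \le\ d_i\ \le\ \max\{\lambda_i+\mu+w,\ \gamma\}. \tag{3}
$$

*Proof* By (2), $x(\mu,w)=-P(B)c$ for a polynomial $P$ depending only on $L$ and $k$. Also by (2), $z_0=0$, $z_1=c$ and

$$
z_{j+1}-2z_j+z_{j-1}=2c-\frac4LBz_j,\qquad Bx(\mu,w)+c=\left(I-\frac BL\right)\frac{z_k}{k^2}.
$$

For $t=L\sin^2\varphi\ne0$, the numbers $\sin^2(j\varphi)/\sin^2\varphi$ satisfy the same recurrence and initial conditions as $z_j$, with $(t,1)$ in place of $(B,c)$. Since $k=2h$, it follows that

$$
R(t):=1-tP(t)=\cos^2\varphi\,\cos^2(h\varphi)\left(\frac{\sin h\varphi}{h\sin\varphi}\right)^2. \tag{4}
$$

We must bound $d=1/P(t)=t/(1-R(t))$ at $t=\lambda_i+\mu$. Note that $L-t=4\rho-\lambda_i\in(0,5\rho]$ and that $5\rho/h^2\le w/2$.

*Case $t>0$.* Here $\varphi$ is real. Put $s=\sin^2\varphi=t/L$ and $\sigma=\sin^2(h\varphi)$. Since $\sigma\le h^2s$, we have $\sigma/(h^2s)\le(1+\sigma)/(1+h^2s)$. Hence

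$$
0\le R(t)=(1-s)(1-\sigma)\frac{\sigma}{h^2s}\le\frac{1-s}{1+h^2s},
$$

which rearranges to

$$
t\le d\le t+\frac{L-t}{h^2+1}\le t+\frac w2 .
$$

*Case $t=0$.* Letting $t\downarrow0$ in the preceding bound gives $P(0)\ge2/w$, so $0<d\le w/2$.

*Case $t<0$.* Now $L\le5\rho$ and $\varphi$ is imaginary. Write $t=-L\sinh^2\psi$ with $\psi>0$, so that (4) holds with hyperbolic functions of $\psi$. Using $\sinh(\kappa\psi)\ge\kappa\sinh\psi$ for $\kappa=h$ and for $\kappa=h/2\ge1$, we get

$$
R(t)-1\ \ge\ \cosh^2(h\psi)-1\ =\ \sinh^2(h\psi)\ \ge\ h^2\sinh^2\psi\,\cosh^2(h\psi/2).
$$

Therefore

$$
0<d\le\frac{L}{h^2\cosh^2(h\psi/2)}\le\frac{w}{2\cosh^2(h\psi/2)} .
$$

If $t\ge-w/2$, this gives $d\le w/2\le t+w$. If $t<-w/2$, then $\sinh^2\psi>w/(10\rho)$. This forces $\psi\ge\frac14\sqrt{w/\rho}$, because $\sinh(\theta/4)\le\theta/\sqrt{10}$ for $0\le\theta\le1$. Hence $h\psi\ge\ln(2w/\gamma)$ and $d\le2we^{-h\psi}\le\gamma$. $\square$

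## 3 Multiplier search and complexity

We now use the length of $x(\mu,w)$ to find the multiplier. As in [10], time is counted in exact real arithmetic. Scalar roots, logarithms and uniform random numbers have unit cost.

**Algorithm 1** *The input is $A$, $b$, $\alpha$, $\epsilon>0$ and $\delta\in(0,\frac12]$.*

1. *Draw $g$ uniformly from the cube $[-n^{-1/2},n^{-1/2}]^n$. With $m=\lceil\log_2(2n/\delta)\rceil$, set*
$$
\eta=\frac\epsilon5,\qquad\gamma=\frac{\eta\delta}{2n},\qquad c=b+\eta g,\qquad\rho=\max\{\epsilon,\ 2\|A^mg\|^{1/m}\}.
$$
*Start with $\mu=\|c\|+\rho$ and $w=\rho$.*
2. *While $w>\eta$, do the following. If $\|x(\mu-2w,w)\|\le r(\mu-2w)$, replace $\mu$ by $\mu-w$. Then, in either case, replace $w$ by $2w/3$.*
3. *Return a point $\tilde x$ of the segment from $x(\mu,w)$ to $x(\mu-4w,w)$ with $r(\mu-4w)\le\|\tilde x\|\le r(\mu)$. If there is none, return any unit vector.*

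Every call to (2) has admissible parameters. Indeed, $2\gamma<2\eta/3<w\le\rho$ throughout. Moreover, $\mu-3w$ starts at $\|c\|-2\rho$ and never decreases from one round to the next, so $\mu-4w\ge-3\rho$.

The test in step 2 decides, up to a shift of $w$, membership in the set

$$
M=\left\{\mu:\ \lambda_1+\mu>0,\ \ \|(A+\mu I)^{-1}c\|\le r(\mu)\right\}.
$$

**Lemma 3** *Suppose that $\rho\ge\|A\|$ and $|c_1|>\gamma$. For $\mu\ge-3\rho$ and $w\in[2\gamma,\rho]$,*

$$
\mu\in M\quad\Longrightarrow\quad\|x(\mu,w)\|\le r(\mu)\quad\Longrightarrow\quad\mu+w\in M .
$$

*Proof* The first implication follows from $d_i\ge\lambda_i+\mu>0$. For the second, $|c_1|/d_1\le\|x(\mu,w)\|\le1$ gives $d_1>\gamma$. By (3), $\lambda_1+\mu+w>\gamma$, and hence $d_i\le\lambda_i+\mu+w$ for every $i$. Thus

$$
\|(A+(\mu+w)I)^{-1}c\|\le\|x(\mu,w)\|\le r(\mu)\le r(\mu+w). \qquad\square
$$

We can now prove the theorem of Wang and Xia.

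**Theorem 1** *Let $\epsilon>0$ and $0<\delta\le\frac12$. Algorithm 1 returns $\tilde x$ with $\alpha\le\tilde x^T\tilde x\le1$ in time*

$$
O\!\left(N\left(1+\sqrt{\|A\|/\epsilon}\right)\log(n/\delta)\right),
$$

*and with probability at least $1-\delta$ it satisfies $f(\tilde x)\le v(\mathrm{TTRS})+\epsilon$.*

*Proof* *The random vector.* A unit vector $q$ has an entry of modulus at least $n^{-1/2}$. Conditionally on the other entries of $g$, the number $q^Tg$ is therefore uniform on an interval of length at least $2/n$. So it lies within $\delta/(2n)$ of any prescribed number with probability at most $\delta/2$.

Apply this to the first basis eigenvector, and to a unit eigenvector whose eigenvalue has modulus $\|A\|$. With probability at least $1-\delta$, we obtain both $|c_1|>\gamma$ and $\|A^mg\|\ge2^{-m}\|A\|^m$. The latter gives $\rho\ge\|A\|$. Assume that this event occurs.

*The search.* Step 2 maintains the invariant

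$$
\mu\in M,\qquad\mu-3w\notin M. \tag{5}
$$

It holds at the start. Indeed, $A+(\|c\|+\rho)I\succeq\|c\|I\succ0$, while every $\nu\in M$ satisfies $\|c\|\le\|A+\nu I\|\le\rho+\nu$. By Lemma 3, a successful test shows that $\mu-w\in M$, and a failed test shows that $\mu-2w\notin M$. In both cases (5) holds after the update.

*The output.* In step 3, Lemma 3 and (5) give

$$
\|x(\mu,w)\|\le r(\mu),\qquad\|x(\mu-4w,w)\|>r(\mu-4w).
$$

So the required point $\tilde x$ exists, by continuity. As a convex combination of these two vectors, it has coordinates $-c_i/\tilde d_i$, where $\tilde d_i>0$ lies between the two corresponding values of $d_i$.

Since $\mu\in M$, we have $\lambda_1+\mu\ge|c_1|>\gamma$. Thus (3) yields

$$
\lambda_i+\mu-4w\le\tilde d_i\le\lambda_i+\mu+w .
$$

Apply Lemma 1 with $D=\operatorname{diag}(\tilde d_i)$ in the eigenbasis, $\mu^-=\mu-4w$ and $\mu^+=\mu+w$. Since $w\le\eta$ and $\|g\|\le1$,

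$$
f(\tilde x)-v(\mathrm{TTRS})\le\tfrac52w+2\eta\le\epsilon .
$$

*The time.* For every $g$, the output is feasible and $\rho\le\max\{\epsilon,2\|A\|\}$. Step 1 costs $O(Nm)$. Choosing $\tilde x$ on the segment costs $O(n)$, since the squared norm is quadratic along it. The tolerances are $w_*(3/2)^j$ for $j=0,1,\dots$, where $w_*\in(2\eta/3,\eta]$ is the final one, and each is used in at most two calls to (2). These calls cost

$$
O\Big(N\sqrt{\rho/\eta}\ \sum_{j\ge0}(2/3)^{j/2}\big(j+\log(n/\delta)\big)\Big)=O\!\left(N\sqrt{\rho/\epsilon}\,\log(n/\delta)\right). \qquad\square
$$

For $\epsilon\le\|A\|$, this is exactly the bound (1). It holds for every $\alpha\in[0,1]$, with no dependence on $\|b\|$ and no factor $\log(1/\epsilon)$. The range $\epsilon>\|A\|$ is trivial in any case, since a unit vector minimizing $b^Tx$ is then $\epsilon$-optimal.

## 4 Conclusions

The linear-time bound for (TTRS) follows from the single inequality (3). That inequality does the work of both the Lanczos bound and the accelerated gradient bound in the earlier proofs. The resulting algorithm solves no projection problem or reduced eigenproblem, and it stores only a constant number of vectors. We have simplified the proof of the bound without improving the bound itself, and we have not analyzed the recurrence (2) in finite precision.
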